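\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Worst-Case Error Bounds for Wald Intervals for Fr\'echet Means of Ergodic Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abuqrais proved that the sample Fr\'echet mean of a stationary ergodic Markov chain is asymptotically normal under a central limit condition at the population mean, and derived this condition from Wasserstein mixing.
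We determine, up to absolute constants, how reliable Wald intervals can be under the central limit condition alone.
We consider chains supported in a small geodesic ball about their mean, a smooth real function of the mean with asymptotic variance bounded away from zero, and variance estimators that are consistent under Wasserstein mixing.
For the best such estimators, the Wald interval with critical value $z\ge2$ has worst-case asymptotic error probability of order $z^{-2}\log z$, in place of the Gaussian tail.
The worst-case odds of reporting at most a fraction $s$ of the true variance are of order $s/(1-s)$.
Moreover, at every nominal level, every such Wald interval undercovers for some chain.
Each lower bound is attained by one fixed chain along a subsequence of sample sizes.
\end{abstract}

\section{Introduction}

A central limit theorem for Fr\'echet means yields confidence regions once its limiting covariance has been estimated.
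For independent observations on a manifold, empirical moments serve this purpose \citep{BP}.
For dependent observations, the limit involves a long-run covariance, and whether this can be estimated depends on what is assumed about the dependence.

\citet{Abu} established two general central limit theorems for sample Fr\'echet means of stationary ergodic Markov chains.
Theorem 3.1 of that article assumes local regularity and a central limit theorem for the gradient of the squared distance at the population mean.
Theorem 3.6 derives these assumptions from curvature bounds and a Wasserstein mixing rate, using a result of \citet{Jin}.
The article closes by asking for consistent estimators of the limiting covariance and for confidence regions.

The closest earlier results concern real-valued time series.
For strongly mixing sequences, the existence of a limit law makes subsampling valid \citep{PR}.
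In the negative direction, \citet{Pot} showed that long-run variance estimation is ill-posed in the minimax sense.
\citet{Mul} showed that an equivariant estimator which is consistent in a Gaussian benchmark model fails along a sequence of contaminated models with the same limiting behaviour.
In both negative results the unfavourable model may change with the sample size.
They therefore do not say what can happen for a fixed chain satisfying a central limit theorem.

We answer this question with upper and lower bounds of the same order.
Consider chains supported in a small ball about their Fr\'echet mean $\mu$.
Let $\sigma^2$ be the asymptotic variance of $\psi(\mu_n)$, where $\psi$ is a smooth non-constant function and $\mu_n$ is the sample mean.
Let $T_n$ range over the estimators of $\sigma^2$ that are consistent under Wasserstein mixing, and let the chain range over those that satisfy the central limit condition with $\sigma^2$ above a fixed positive number.
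We prove that, for $z\ge2$,
\[
c\,\frac{\log z}{z^2}\le
\inf_{(T_n)}\ \sup_{\text{chains}}\ \limsup_{n\to\infty}
P\left(\abs{\psi(\mu_n)-\psi(\mu)}>z\sqrt{T_n/n}\right)
\le 6\,\frac{\log z}{z^2},
\]
where $c>0$ is an absolute constant.
For $0<s<1$, the corresponding value for the event $\{T_n\le s\sigma^2\}$ lies between $cs/(cs+1-s)$ and $s$.
Thus the second theorem of \citet{Abu} admits a studentised version and the first does not.
Under the first, even an arbitrarily long sample may underestimate the variance about as often as a $\chi^2$ estimator with two degrees of freedom.

The main step is a Harnack-type inequality for the marginal laws of self-similar processes with stationary increments.
Its sharp exponent comes from the Hilbert curve.
We also use a variant of the quasi-helices of \citet{Kah} and the tangent process construction studied by \citet{Fal}.
Three further ideas are borrowed: summing coboundaries that act on different time scales \citep{Vol}, building an ergodic process in stages against a given procedure \citep{OW,Rya}, and hiding a low-frequency perturbation from a consistent estimator \citep{Mul}.

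Section 2 fixes the setting.
Section 3 proves the lower bounds, and Section 4 constructs estimators that match them.

\section{Preliminaries}

\subsection{Markov chains and sample Fr\'echet means}

Let $M$ be a complete connected Riemannian manifold of dimension $m\ge1$ with positive injectivity radius.
Assume that its sectional curvature is bounded below, and bounded above by $K_U$.
Fix a finite radius
\[
0<r<\tfrac12\min\left\{\operatorname{inj}(M),\pi/\sqrt{K_U}\right\},
\]
where the second term is infinite if $K_U\le0$.
For $\mu\in M$, the function $d^2$ is smooth near $\overline B_\mu(r)\times\overline B_\mu(r)$.
By Hessian comparison, the operators $\Hess_\mu d^2(\cdot,x)$, $x\in\overline B_\mu(r)$, are uniformly positive definite.
By Theorem 2.1 of \citet{Afs}, a probability measure $\lambda$ on $B_\mu(r)$ has a unique Fr\'echet mean, which lies in this ball and is the only critical point of the Fr\'echet function there.
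In particular, the mean is $\mu$ exactly when $\int\log_\mu x\,\lambda(dx)=0$.

\begin{definition}
Consider stationary ergodic Markov chains $(X_k)$ supported on $B_\mu(r)$, where $\mu$ is the Fr\'echet mean of the invariant law $\lambda$ and may vary with the chain.
Such a chain belongs to $\mathfrak E$ if, for some $\Sigma$,
\begin{equation}\label{clt}
\frac1{\sqrt n}\sum_{k=1}^n\log_\mu X_k\longrightarrow N_m(0,\Sigma)
\end{equation}
in distribution.
It belongs to $\mathfrak M$ if its kernel satisfies $\W_1(\delta_x\mathcal K^n,\lambda)\le\Lambda(x)\alpha(n)$ for all $x\in B_\mu(r)$ and $n\ge1$, with $\Lambda\in L^2(\lambda)$ and $\sum_n\alpha(n)/\sqrt n<\infty$.
\end{definition}

Theorem 3.6 of \citet{Abu} gives $\mathfrak M\subset\mathfrak E$.
Every chain in $\mathfrak E$ satisfies the hypotheses of Theorem 3.1 of that article, whose proof gives
\[
\sqrt n\log_\mu\mu_n=2H^{-1}\frac1{\sqrt n}\sum_{k=1}^n\log_\mu X_k+o_P(1),
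\qquad H=E\left[\Hess_\mu d^2(\cdot,X_0)\right].
\]
Fix a smooth non-constant function $\psi:M\to\R$ and put $w=2H^{-1}\grad\psi(\mu)$. Then
\begin{equation}\label{lin}
\sqrt n\,(\psi(\mu_n)-\psi(\mu))=\frac1{\sqrt n}\sum_{k=1}^n\inpr{w}{\log_\mu X_k}+o_P(1),
\end{equation}
which converges in distribution to $N(0,\sigma^2)$ with $\sigma^2=\inpr{w}{\Sigma w}$.

An \emph{estimator} is a sequence of Borel maps $T_n:M^n\to[0,\infty)$, evaluated at $(X_1,\dots,X_n)$.
It is \emph{consistent} on a class if $T_n\to\sigma^2$ in probability for each chain in the class.
Its Wald interval with critical value $z>0$ is
\[
I_n(z)=\left[\psi(\mu_n)-z\sqrt{T_n/n},\ \psi(\mu_n)+z\sqrt{T_n/n}\right].
\]

\subsection{Stationary sequences}

We write $Z$ for a standard normal variable, $\norm{\cdot}_2$ for the $L^2$ norm, and $S_n(\zeta)=\zeta_1+\dots+\zeta_n$.
Convergence in the Wasserstein distance $\W_2$ is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth, and also to weak convergence together with convergence of second moments \citep[Chapter 6]{Vil}.

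A stationary sequence $(\zeta_k)_{k\in\mathbb Z}$ is \emph{finitely dependent} if $(\zeta_k)_{k\le0}$ and $(\zeta_k)_{k>L}$ are independent for some $L$.
If it is also bounded and centred, then $S_n(\zeta)/\sqrt n\to N(0,v)$ in $\W_2$, where $v=\sum_kE[\zeta_0\zeta_k]$ is its long-run variance \citep{HR}.
By a \emph{coboundary} we mean a sequence $Y_k-Y_{k-1}$ with $Y$ bounded and stationary.

\begin{lemma}\label{noise}
Let $A_n\to N(0,v)$ in $\W_2$, where each $A_n$ is measurable with respect to a $\sigma$-algebra $\mathcal G$.
Let $D_k$ be uniformly bounded variables that are independent and centred given $\mathcal G$.
Suppose that $n^{-1}\sum_{k=1}^nE[D_k^2\mid\mathcal G]$ converges almost surely to a constant $v'$.
Then $A_n+S_n(D)/\sqrt n\to N(0,v+v')$ in $\W_2$.
\end{lemma}

\begin{proof}
By Lindeberg's theorem, the conditional characteristic function of $S_n(D)/\sqrt n$ converges almost surely to that of $N(0,v')$.
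This gives weak convergence, and the second moments of the two terms add.
\end{proof}

\subsection{Self-similar processes}

A process $(F_t)_{t\in\R}$ in $\R^q$ is called \emph{admissible} if $\abs{F_t-F_{t'}}\le K\abs{t-t'}^{1/2}$ for a non-random $K$, and
\[
\left(b^{-1/2}(F_{a+bt}-F_a)\right)_{t\in\R}
\]
has the same law as $F$ for all $a\in\R$ and $b>0$.
Let $\mathcal C$ be the set of laws of $F_1$ for real-valued admissible $F$, and let $\overline{\mathcal C}$ be its $\W_2$-closure.
Both sets are convex, because a mixture of two admissible processes is admissible.

\begin{lemma}\label{zoom}
Let $f:[0,1]\to\R^q$ be a random function that is $1/2$-H\"older with a non-random constant, extended by constants to $\R$.
Independently, let $x$ be uniform on $[0,1]$ and $-\log_4h$ uniform on $[0,L]$.
Along a subsequence of integers $L\to\infty$, the processes $t\mapsto(f(x+ht)-f(x))/\sqrt h$ converge in law to an admissible process.
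\end{lemma}

\begin{proof}
The paths lie in a set that is compact for locally uniform convergence, so a subsequential limit exists.
The transformation in the definition of admissibility is continuous, and it replaces $(x,h)$ by $(x+ah,bh)$.
This changes the law of $(x,h)$ in total variation by at most $E[\min\{1,\abs{a}h\}]+\abs{\log_4b}/L$, which tends to zero.
\end{proof}

Note that $h\to0$ in probability in this construction, so $P(x+h>1)\to0$.

\section{Lower Bounds}

The following theorem applies to every estimator that works under Wasserstein mixing.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following hold for every estimator $(T_n)$ that is consistent on $\mathfrak M$.
\begin{enumerate}
\item[(i)] For each $s\in(0,1)$, some chain in $\mathfrak E$ satisfies
\[
\limsup_{n\to\infty}P(T_n\le s\sigma^2)\ge\frac{cs}{cs+1-s}.
\]
\item[(ii)] For each $z\ge2$, some chain in $\mathfrak E$ satisfies
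\[
\limsup_{n\to\infty}P(\psi(\mu)\notin I_n(z))\ge c\,\frac{\log z}{z^2}.
\]
\item[(iii)] For each $z>0$, some chain in $\mathfrak E$ satisfies
\[
\limsup_{n\to\infty}P(\psi(\mu)\notin I_n(z))>P(\abs{Z}>z).
\]
\end{enumerate}
In each case $\mu$ may be any prescribed point with $\grad\psi(\mu)\ne0$, and $\sigma^2$ may be taken arbitrarily large.
Moreover, $\Sigma$ is positive definite and \eqref{clt} holds in $\W_2$.
\end{theorem}

The proof has three parts.
We first decompose the standard normal law inside $\overline{\mathcal C}$.
We then use the components to build an ergodic sequence of signs, and finally encode this sequence in a Markov chain on $M$.
The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Decompositions of the normal law}

We say that $\rho\in\overline{\mathcal C}$ \emph{occurs with weight} $p\in(0,1)$ if
\[
N(0,1)=p\rho+(1-p)\rho'
\]
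for some $\rho'\in\overline{\mathcal C}$, called the complementary law.
By convexity, $\rho$ then occurs with every smaller weight.

\begin{theorem}\label{decomp}
There is an absolute constant $c_1\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(i)] For $0<s<1$, the law $N(0,s)$ occurs with weight $p(s)=c_1s/(c_1s+1-s)$.
\item[(ii)] For $0<p<1$, some law $\rho$ with $\rho\{\abs{x}>c_1\sqrt{\log(1/p)}\}\ge3/4$ occurs with weight $p$.
\end{enumerate}
\end{theorem}

Two geometric lemmas are needed.
In the first, the essential point is that the mean deficit $E[1-Q]$ is of smaller order than the reciprocal of the dimension.

\begin{lemma}\label{helix}
For every integer $W\ge2$, there is an admissible process $F$ in $\R^{26W}$ such that $Q=\abs{F_1}^2$ satisfies
\[
1-C/W\le Q\le1,\qquad E[1-Q]\le CW^{-3/2}.
\]
\end{lemma}

\begin{proof}
For a closed dyadic interval $I\subset[0,1]$, let $\Lambda_I\ge0$ be the Schauder tent function, with support $I$ and slopes $\pm\abs{I}^{-1/2}$.
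If $\abs{J}=2^l\abs{I}$ with $l\ge0$, call $I$ and $J$ \emph{neighbours} when
\[
\diam(I\cup J)\le W2^{-l/4}\abs{J}.
\]
An interval has at most $\sum_{l\ge0}2W2^{-l/4}<13W$ neighbours of equal or greater length.
Colour the intervals with $26W$ colours, in order of non-increasing length, choosing each colour uniformly among those not yet given to a neighbour.
Distinct neighbours receive different colours, and any two distinct intervals share a colour with probability at most $1/(13W)$.
Let $e_I$ be the basis vector of $\R^{26W}$ indexed by the colour of $I$, and set $f=\sum_I\Lambda_Ie_I$.

Fix $0\le x<y\le1$.
Put $h=y-x$ and $\Delta_I=(\Lambda_I(y)-\Lambda_I(x))/\sqrt h$.
Parseval's identity for the Haar system gives $\sum_I\Delta_I^2=1-h$, so
\begin{equation}\label{ratio}
\frac{\abs{f(y)-f(x)}^2}{h}=1-h+\sum_{I\ne J,\ e_I=e_J}\Delta_I\Delta_J.
\end{equation}
We have $\Delta_I\ne0$ only if $x$ or $y$ is interior to $I$, which happens for at most two intervals of each length.
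Also $\abs{\Delta_I}\le\beta(\abs{I})$, where $\beta(a)=\min\{a/h,h/a\}^{1/2}$.

For fixed $l\ge0$, consider the sequence $\beta(2^k)\beta(2^{k+l})$, $k\in\mathbb Z$.
It doubles while $2^{k+l}\le h$, equals its maximum $2^{-l/2}$ for at most $l+1$ indices, and halves once $2^k\ge h$.
Hence, for every $t>0$, its terms not exceeding $t$ have sum at most $(l+5)t$.

Suppose that $\Delta_I\Delta_J\ne0$ and $\abs{J}=2^l\abs{I}$.
Then $\diam(I\cup J)\le3\max\{h,\abs{J}\}$.
If $I$ and $J$ are not neighbours, it follows that
\[
\beta(\abs{I})\beta(\abs{J})\le\frac{\sqrt{\abs{I}\abs{J}}}{\max\{h,\abs{J}\}}\le\frac{3\cdot2^{-l/4}}{W}.
\]
The sum of $\abs{\Delta_I\Delta_J}$ over all non-neighbours is therefore at most $CW^{-1}\sum_l(l+5)2^{-l/4}\le C/W$.
Consequently, the sum in \eqref{ratio} has absolute value at most $C/W$ and expected absolute value at most $C/W^2$.

If $I$ and $J$ are not nested, then $\Lambda_I\Lambda_J\equiv0$, so $\Delta_I\Delta_J\le0$.
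Nested non-neighbours have $l>4\log_2W$.
The positive terms of the sum in \eqref{ratio} thus contribute at most
\[
C\sum_{l>4\log_2W}(l+5)2^{-l/2}\le CW^{-3/2}.
\]
Lemma \ref{zoom} now gives an admissible process with $1-C/W\le\abs{F_1}^2\le1+CW^{-3/2}$ and $E\abs{F_1}^2\ge1-CW^{-2}$.
Dividing it by $(1+CW^{-3/2})^{1/2}$ completes the proof.
\end{proof}

\begin{lemma}\label{hilbert}
There is an admissible process $F$ in $\R^2$ with $\abs{F_1}\le1$ and $E\abs{F_1}^{-2}<\infty$.
\end{lemma}

\begin{proof}
The Hilbert curve $f:[0,1]\to[0,1]^2$ is $1/2$-H\"older and carries length to area.
It maps the $4^k$ intervals $[i4^{-k},(i+1)4^{-k}]$ onto the $4^k$ different dyadic squares of side $2^{-k}$ \citep{Sag}.

Suppose that $4^{-k}<h\le4^{1-k}$, $x+h\le1$ and $\abs{f(x+h)-f(x)}<t\sqrt h$.
The two images belong to different squares, so $f(x)$ is within $2t2^{-k}$ of the boundary of its square.
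The set of such $x$ has measure at most $8t$.
For each $x$, the set of such $h$ has measure at most $4\pi t^24^{-k}$.
These pairs therefore have mass at most $32\pi t^3$ under $dx\,dh/h$.

Average over $1\le k\le L$ and apply Lemma \ref{zoom} and the portmanteau theorem.
The resulting process has $P(\abs{F_1}<t)\le Ct^3$, and hence $E\abs{F_1}^{-2}<\infty$.
Multiplication by a constant gives $\abs{F_1}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decomp}]
Let $\mathcal T$ be the set of continuous functions $\phi$ of at most quadratic growth such that $\int\phi\,d\rho\ge0$ for all $\rho\in\mathcal C$.
Let $\nu$ be a finite signed measure of total mass one with $\int x^2\,d\abs{\nu}<\infty$. Then
\begin{equation}\label{dual}
\int\phi\,d\nu\ge0\text{ for all }\phi\in\mathcal T
\quad\Longrightarrow\quad\nu\in\overline{\mathcal C}.
\end{equation}
Indeed, a continuous function of at most quadratic growth that strictly separated $\nu$ from $\mathcal C$ would, after subtraction of a constant, contradict the hypothesis.
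By the Hahn--Banach theorem, $\nu$ is in the closure of $\mathcal C$ for the topology induced by these functions.
It is then a probability measure, and it lies in the $\W_2$-closure.

Fix $\phi\in\mathcal T$ and set $u(s)=E[\phi(\sqrt sZ)]$.
We shall prove that
\begin{equation}\label{harnack}
0\le u(s)\le\left(1+C\,\frac{1-s}{s}\right)u(1),\qquad0<s\le1.
\end{equation}
By \eqref{dual}, this implies (i).

\emph{Step 1: Gaussian projections.}
Let $F$ be admissible in $\R^q$.
For each $g\in\R^q$ the process $\inpr{g}{F}$ is admissible, so $\Phi(g)=E[\phi(\inpr{g}{F_1})]\ge0$.
Integrating against a Gaussian law gives
\begin{equation}\label{proj}
U(x):=E\left[u(e^x\abs{F_1}^2)\right]
=(2\pi)^{-q/2}\int_{\R^q}\Phi(g)\exp\left(-\frac{qx}2-\frac{\abs{g}^2e^{-x}}2\right)dg.
\end{equation}
Put $y=(\abs{g}^2e^{-x}-q)/2$.
Differentiating once in $x$ multiplies the integrand by $y\ge-q/2$.
Differentiating twice multiplies it by $y^2-y-q/2\ge-q$.
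Therefore,
\begin{equation}\label{diff}
U\ge0,\qquad U'\ge-\tfrac q2U,\qquad U''\ge-qU.
\end{equation}

\emph{Step 2: a polynomial bound.}
Take independent processes $F^j$ from Lemma \ref{helix} with $W=2^j$, $j\ge j_0$.
Here $j_0$ is an absolute constant large enough that $Q_j=|F^j_1|^2\ge1/2$.
The variables $\xi_j=-\log Q_j$ satisfy
\[
0\le\xi_j\le C2^{-j},\qquad E[\xi_j]\le C2^{-3j/2}.
\]
The process $\widetilde F^j=(\prod_{l>j}Q_l)^{1/2}F^j$ is admissible in dimension $26\cdot2^j$.
Let $U_j$ be its function \eqref{proj}, and let $U_\infty(x)=u(e^x)$.
Then $U_j(x)=E[U_{j+1}(x-\xi_j)]$.
Since $U_\infty$ is smooth, $U_j\to U_\infty$ and $U_j'\to U_\infty'$ pointwise.
In particular, $u\ge0$.

For $0\le y\le C2^{-j}$, the inequalities \eqref{diff} give
\[
U_{j+1}(x-y)\le(1+C2^jy)U_{j+1}(x),\qquad
U_{j+1}'(x-y)\le U_{j+1}'(x)+C2^jyU_{j+1}(x).
\]
Substitute $y=\xi_j$ and take expectations.
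The first inequality yields $U_j\le(1+C2^{-j/2})U_{j+1}$, so
\begin{equation}\label{ladder}
U_j\le AU_\infty\qquad(j\ge j_0)
\end{equation}
for an absolute constant $A\ge1$.
The second then yields $U_j'\le U_{j+1}'+C2^{-j/2}U_\infty$.
Summing over $j$, and using \eqref{diff} and \eqref{ladder} for $U_{j_0}$, we obtain
\[
U_\infty'\ge U_{j_0}'-CU_\infty\ge-DU_\infty
\]
for an absolute constant $D$.
Thus $s^Du(s)$ is non-decreasing.

\emph{Step 3: reduction of the exponent.}
Let $Q=\abs{F_1}^2$ for the process of Lemma \ref{hilbert}, and put $v(s)=E[u(sQ)]$.
By \eqref{diff} with $q=2$, the function $sv(s)$ is non-decreasing.
Choose $y_0\in(0,1/2]$ with $P(Q\ge y_0)\ge1/2$.
For $s\le y_0$, Step 2 gives
\[
\tfrac12y_0^Du(s)\le v(s/y_0)\le(y_0/s)\,v(1),
\]
so $u(s)\le C_1v(1)/s$ with $C_1=2y_0^{1-D}$.
Choose $y_1\in(0,y_0]$ with $C_1E[Q^{-1};Q<y_1]\le1/2$.
Splitting the expectation at $y_1$ gives
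\[
v(1)=E[u(Q)]\le\tfrac12v(1)+y_1^{-D}u(1).
\]
Hence $u(s)\le Cu(1)/s$ for $s\le y_0$.
For $y_0\le s\le1$, we have $u(s)\le s^{-D}u(1)\le(1+C(1-s))u(1)$.
This proves \eqref{harnack}.

\emph{Step 4: proof of (ii).}
If $p>1/(2A)$, take $\rho=N(0,1)$ and $c_1$ small.
Otherwise, let $G$ be an independent standard Gaussian vector of the same dimension as $\widetilde F^{j_0}$, and choose $a$ with $P(\abs{G}>a)=Ap$.
Let $\rho$ be the law of $\langle G,\widetilde F^{j_0}_1\rangle$ given $\abs{G}>a$.
Since $\Phi\ge0$, inequality \eqref{ladder} gives
\[
0\le\int\phi\,d\rho\le\frac{U_{j_0}(0)}{Ap}\le\frac{u(1)}p
\qquad\text{for all }\phi\in\mathcal T.
\]
By \eqref{dual}, $\rho$ occurs with weight $p$.

From $P(\abs{Z}>a)\le Ap\le1/2$ we get $\log(1/p)\le Ca^2$.
The norm of $\widetilde F^{j_0}_1$ is bounded below by an absolute constant.
The direction of $G$ is uniform on a sphere of fixed dimension and is independent of $\abs{G}$.
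The required tail bound follows for small $c_1$.
\end{proof}

\subsection{An ergodic sequence of signs}

The next lemma produces events on which a given test believes the variance to be small, although the partial sum approximately follows a prescribed component of the normal law.

\begin{lemma}\label{signs}
Let $0<s<1$ and $\Gamma\ge1$, and let $\rho$ occur with weight $p=p(s)$.
Let $g_n:\{\pm1\}^{\mathbb Z}\to[0,1]$ depend only on the coordinates $-n<k\le n$.
Assume that $E[g_n(\varepsilon)]\to0$ for every centred, finitely dependent, stationary sign sequence with long-run variance at most $s\Gamma^2+1$.

Then there are a centred stationary ergodic sign sequence $\varepsilon$, integers $n_i\to\infty$, and events $\Omega_i$ of probability $p$ such that:
\begin{enumerate}
\item[(a)] $S_n(\varepsilon)/\sqrt n\to N(0,v)$ in $\W_2$ for some $v\ge\Gamma^2$;
\item[(b)] the law $\rho_i$ of $S_{n_i}(\varepsilon)/(\Gamma\sqrt{n_i})$ given $\Omega_i$ satisfies $\limsup_i\W_2(\rho_i,\rho)\le1/\Gamma$;
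\item[(c)] $E[g_{n_i}(\varepsilon)\mid\Omega_i]\to0$.
\end{enumerate}
\end{lemma}

Its proof uses three elementary constructions.

\begin{lemma}\label{small}
Let $\delta>0$, and let $\nu$ be a law in $\mathcal C$ or a centred normal law.
There is a centred stationary sequence $\zeta$ with $\abs{\zeta_k}\le\delta$ and $S_n(\zeta)/\sqrt n\to\nu$ in $\W_2$.
If $\nu$ is normal, $\zeta$ can be taken finitely dependent.
\end{lemma}

\begin{proof}
If $\nu$ is the law of $F_1$, take $\zeta_k=(F_{k+L}-F_k)/L$ with $L$ large.
Then $\abs{\zeta_k}\le K/\sqrt L$ and $\abs{S_n(\zeta)-F_n}\le2K\sqrt L$.
The sequence is centred because $S_n(\zeta)=O(\sqrt n)$.

If $\nu$ is normal, let $Z_k$ be independent standard normal variables.
The sequence $\sign(Z_{k+1}+\dots+Z_{k+L})$ has covariances $\frac2\pi\arcsin((1-\abs{k}/L)_+)$, whose sum tends to infinity with $L$.
A suitable multiple of it has the required properties.
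\end{proof}

Write $(A_l\zeta)_k=2^{-l}\sum_{j=0}^{2^l-1}\zeta_{k+j}$ and $\ell(n)=\lfloor\log_2n\rfloor$.
For an eventually constant function $\chi:\mathbb N_0\to[0,1]$ with $\chi(0)=0$, define
\[
\chi\star\zeta=\sum_{l\ge1}(\chi(l)-\chi(l-1))A_l\zeta.
\]
If $\chi$ is eventually zero, this is a finite moving average whose coefficients sum to zero.
It is then a coboundary whenever $\zeta$ is bounded and stationary.

\begin{lemma}\label{filter}
Let $\zeta$ be stationary with $\norm{S_n(\zeta)}_2\le K\sqrt n$ for all $n$.
Then $\norm{(A_l\zeta)_k}_2\le K2^{-l/2}$, and
\[
\norm{S_n(\chi\star\zeta)-\chi(\ell(n))S_n(\zeta)}_2\le11K\sqrt n\,\max_l\abs{\chi(l)-\chi(l-1)}.
\]
\end{lemma}

\begin{proof}
The first assertion is immediate.
For $l\le\ell(n)$, use $\norm{S_n(A_l\zeta)-S_n(\zeta)}_2\le2K2^{l/2}$.
For $l>\ell(n)$, use $\norm{S_n(A_l\zeta)}_2\le nK2^{-l/2}$.
Summing the two geometric series gives the result.
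\end{proof}

\begin{lemma}\label{finite}
Let $\eta$ be a coboundary, $\delta>0$ and $N\ge1$.
There is a finitely dependent coboundary $\tilde\eta$ with $\norm{\tilde\eta_0}_\infty\le\norm{\eta_0}_\infty+\delta$, coupled with $\eta$ so that
\[
\norm{\tilde\eta_k-\eta_k}_2\le\frac1N\quad(\abs{k}\le N),\qquad
\norm{S_n(\tilde\eta-\eta)}_2\le\frac{\sqrt n}N\quad(n\ge1).
\]
\end{lemma}

\begin{proof}
Write $\eta_k=Y_k-Y_{k-1}$ with $\abs{Y_k}\le B$, and fix an integer $L>B/\delta$.
Mark each integer independently with probability $1/T$, and attach to each integer $j$ an independent copy $Y^j$ of $Y$.
Let $j(k)$ be the last mark at or before $k$, and let $D_k$ be the distance from $k$ to the nearest mark.
Set
\[
\pi_k=\min\left\{1,\frac{D_k}L,\frac{(T^2-k+j(k))_+}L\right\},\qquad
\widetilde Y_k=\pi_kY^{j(k)}_{k-j(k)},\qquad
\tilde\eta_k=\widetilde Y_k-\widetilde Y_{k-1}.
\]
The variable $\widetilde Y_k$ depends only on the data attached to $[k-T^2-L,k+L]$.
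Thus $\widetilde Y$ is stationary and finitely dependent.
The weight $\pi_k$ vanishes at the marks and changes by at most $1/L$ in each step, which gives the uniform bound.

Couple $\widetilde Y$ with the copy $(Y^{j(0)}_{k-j(0)})_k$ of $Y$.
For fixed $R$, the two agree on $[-R,R]$ with probability tending to one as $T\to\infty$.
Moreover, $\abs{\tilde\eta_k-\eta_k}$ and $\abs{S_n(\tilde\eta-\eta)}$ never exceed $4B$.
It suffices to take $R>\max\{N+1,(4BN)^2\}$ and then $T$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signs}]
\emph{Step 1: the building blocks.}
For $i\ge1$, put $\delta_i=2^{-i}/(14\Gamma)$ and take an event $\Omega_i$ of probability $p$.
From five sequences supplied by Lemma \ref{small}, independent of each other and of $\Omega_i$, form $\zeta^{i,1},\zeta^{i,2},\zeta^{i,3}$, all bounded by $\delta_i$, as follows.
Here ``limit'' means the $\W_2$-limit of $S_n/\sqrt n$.
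\begin{itemize}
\item On $\Omega_i$, the sequence $\zeta^{i,1}$ is finitely dependent with limit $N(0,s)$.
Off $\Omega_i$, its limit is within $2^{-i-1}$ of the complementary law given by Theorem \ref{decomp}(i).
\item The sequence $\zeta^{i,2}$ has limit $N(0,1)$ and is independent of $(\Omega_i,\zeta^{i,1},\zeta^{i,3})$.
\item On $\Omega_i$, the limit of $\zeta^{i,3}$ is within $2^{-i-1}$ of $\rho$.
Off $\Omega_i$, it is within $2^{-i-1}$ of the law complementary to $\rho$.
\end{itemize}
All objects with different indices $i$ are taken independent.

Choose an integer $L_i\ge1$ such that, for $n\ge2^{L_i}$, each $S_n(\zeta^{i,a})/\sqrt n$ is within $2^{-i}$ of $N(0,1)$ in $\W_2$, and the law of $S_n(\zeta^{i,3})/\sqrt n$ given $\Omega_i$ is within $2^{-i}$ of $\rho$.
Choose non-decreasing $K_i\ge1$ with $\norm{S_n(\zeta^{i,a})}_2\le K_i\sqrt n$ for all $n$ and $a$.
Put $h_i=\lceil2^iK_i\rceil$.

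\emph{Step 2: assigning time scales.}
Set $l_1=L_1$.
In Step 4 we shall choose $l_2,l_3,\dots$ recursively, subject to
\begin{equation}\label{growth}
l_{i+1}\ge\max\{L_{i+1},\,l_i+3h_i\},\qquad
K_{i+1}2^{-l_{i+1}/2}\le\tfrac12K_i2^{-l_i/2}.
\end{equation}
Put $n_i=2^{l_{i+1}}$ and $(l_{i,1},l_{i,2},l_{i,3})=(l_i,\ l_{i+1}-2h_i,\ l_{i+1}-h_i)$.
For $a=1,2,3$, define
\[
\gamma_{i,a}(l)=\frac\pi2\min\left\{1,\frac{(l-l_{i,a})_+}{h_i}\right\},\qquad
\chi_{i,a}=\sin\gamma_{i,a}\,\cos\gamma_{i,a+1},
\]
where $\gamma_{i,4}=\gamma_{i+1,1}$.
Each $\chi_{i,a}$ rises from $0$ to $1$ and returns to $0$, in steps of size at most $2/h_i$.
At any $l\ge l_1+h_1$, at most two of these functions are non-zero, their indices are consecutive in lexicographic order, and their squares sum to one.
At $l=l_{i+1}$, only $\chi_{i,3}$ is non-zero.

The sequence $\eta^i=\sum_a\chi_{i,a}\star\zeta^{i,a}$ is a coboundary bounded by $6\delta_i$.
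Let $\tilde\eta^i$ be given by Lemma \ref{finite} with $\delta=\delta_i$ and $N=n_i$.
The couplings are realised, independently in $i$, on an extension of the probability space.
Define
\[
\theta=\Gamma\sum_{i\ge1}\tilde\eta^i,\qquad\varepsilon_k=\sign(\theta_k+V_k),
\]
where the $V_k$ are uniform on $[-1,1]$ and independent of each other and of everything else.
Then $\abs{\theta_k}\le1/2$, and the signs $\varepsilon_k$ are conditionally independent with means $\theta_k$.
A countable product of finitely dependent stationary sequences is mixing in the ergodic-theoretic sense.
Hence $\theta$ and $\varepsilon$ are stationary and ergodic, and both are centred.

\emph{Step 3: proof of (a) and (b).}
By Lemmas \ref{filter} and \ref{finite},
\[
\Big\lVert S_n(\tilde\eta^i)-\sum_a\chi_{i,a}(\ell(n))S_n(\zeta^{i,a})\Big\rVert_2\le C2^{-i}\sqrt n
\]
for all $i$ and $n$.
For fixed $i$, the left-hand side is bounded in $n$.
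Dominated convergence therefore gives
\begin{equation}\label{approx}
\Big\lVert\Gamma^{-1}S_n(\theta)-\sum_{i,a}\chi_{i,a}(\ell(n))S_n(\zeta^{i,a})\Big\rVert_2=o(\sqrt n).
\end{equation}
At most two terms of the last sum are non-zero, and they are independent.
Their indices $i$ tend to infinity with $n$ and satisfy $n\ge2^{L_i}$.
Thus $S_n(\theta)/\sqrt n\to N(0,\Gamma^2)$ in $\W_2$.
Lemma \ref{noise} and the ergodic theorem give (a), with $v=\Gamma^2+1-E[\theta_0^2]$.

For $n=n_i$, the sum in \eqref{approx} equals $S_{n_i}(\zeta^{i,3})$.
Conditioning on $\Omega_i$ multiplies $L^2$ norms by at most $p^{-1/2}$, and $E[S_n(\varepsilon-\theta)^2\mid\Omega_i]\le n$.
This proves (b).

\emph{Step 4: choice of the scales and proof of (c).}
Suppose that $l_1,\dots,l_i$ have been chosen. They determine
\[
\theta^i=\Gamma\Big(\sum_{j<i}\tilde\eta^j+(\sin\gamma_{i,1})\star\zeta^{i,1}\Big),
\]
which is also bounded by $1/2$.
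Let $P_i$ be the law of $(\sign(\theta^i_k+V_k))_k$ given $\Omega_i$.
It is stationary, centred and finitely dependent.
Since $S_n(\theta^i)-\Gamma S_n(\zeta^{i,1})$ is bounded, its long-run variance is at most $s\Gamma^2+1$.

Put $B_i=10^3p^{-1}\Gamma^2K_{i+1}^24^{h_i}$, and note that this number does not depend on $l_{i+1}$.
By the assumption on $(g_n)$, we can choose $l_{i+1}$ so large that \eqref{growth} holds and
\begin{equation}\label{choice}
\int g_{n_i}\,dP_i\le e^{-i(B_i+1)}.
\end{equation}
This completes the construction.

Now write
\[
\Gamma^{-1}(\theta-\theta^i)=\sum_{j\ge i}(\tilde\eta^j-\eta^j)
+\left(\eta^i-(\sin\gamma_{i,1})\star\zeta^{i,1}\right)+\sum_{j>i}\eta^j,
\]
and consider a coordinate $\abs{k}\le n_i$.
The first term has $L^2$ norm at most $2/n_i$.
The second involves only averages $A_l$ with $l>l_{i+1}-2h_i$, and the absolute values of its coefficients sum to $5$.
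Its norm is therefore at most $5K_i2^{h_i}n_i^{-1/2}$.
The third has norm at most $\sum_{j>i}6K_j2^{-l_j/2}\le12K_{i+1}n_i^{-1/2}$.
Hence
\[
\norm{\theta_k-\theta^i_k}_2\le19\,\Gamma K_{i+1}2^{h_i}n_i^{-1/2}.
\]

The relative entropy between two signs with means $x,y\in[-1/2,1/2]$ is at most $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$.
Restrict to the coordinates $-n_i<k\le n_i$.
By additivity and joint convexity, the law of $\varepsilon$ given $\Omega_i$ has relative entropy with respect to $P_i$ at most
\[
\frac43\sum_{-n_i<k\le n_i}E[(\theta_k-\theta_k^i)^2\mid\Omega_i]\le B_i.
\]
The variational inequality for relative entropy and the bound $e^{tg}\le1+e^tg$ for $0\le g\le1$ now give, for $t>0$,
\[
t\,E[g_{n_i}(\varepsilon)\mid\Omega_i]\le B_i+\log\int e^{tg_{n_i}}dP_i\le B_i+e^t\int g_{n_i}\,dP_i.
\]
Taking $t=i(B_i+1)$ and using \eqref{choice}, we obtain $E[g_{n_i}(\varepsilon)\mid\Omega_i]\le1/i$.
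\end{proof}

\subsection{Passage to a Markov chain}

A stationary sequence becomes Markov when its past is stored in the current state.
An estimator able to read that infinite past could recover the law of the sequence exactly.
We therefore encrypt the past with a key, which is chosen at random and then fixed.

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\mu$ with $\grad\psi(\mu)\ne0$.
After rescaling $\psi$ and $T_n$, we may assume that $e=\grad\psi(\mu)$ is a unit vector.

\emph{Step 1: the encoding.}
A \emph{key} $\omega$ assigns a sign to every finite word in $\pm1$.
Let $\varepsilon$ be a centred stationary ergodic sign sequence with $S_n(\varepsilon)/\sqrt n\to N(0,v)$ in $\W_2$.
Take fair signs $b_{k,j}$, independent of each other and of $\varepsilon$, and put
\[
t_k=1+\frac12\sum_{j\ge1}5^{-j}\left(2b_{k,j}+\varepsilon_{k-j}\,\omega(b_{k,1},\dots,b_{k,j})\right)\in[1/2,2].
\]
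Distinct digits differ by at least $2$, whereas $6\sum_{j\ge1}5^{-j}<2$.
So $t_k$ determines its digits, and therefore determines $(\varepsilon_j)_{j<k}$ once $\omega$ is fixed.

Using a fresh uniform variable for each $k$, let $J_k=t_k$ with probability $1/(1+t_k^2)$, and $J_k=-1/t_k$ otherwise.
Given $t_k$, this variable has mean zero and variance one.
Let $\Xi_k$ be independent and uniform in the unit ball of $e^\perp$, with $\Xi_k=0$ if $m=1$.
For $a=r/6$ and $0<\kappa<a$, define
\[
X_k=\exp_\mu\left(a(3\varepsilon_k+J_k)e+\kappa\Xi_k\right)\in B_\mu(r).
\]

Since $\abs{J_k}\le2$, the point $X_k$ determines $\varepsilon_k$ and $t_k$, and hence $(\varepsilon_j)_{j\le k}$.
Given these signs and all auxiliary variables up to time $k$, the law of $X_{k+1}$ depends only on the signs.
Thus, for every fixed key, $(X_k)$ is a stationary Markov chain.
It is ergodic, being a factor of the product of an ergodic sequence and an independent identically distributed one.
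Its Fr\'echet mean is $\mu$, because $E[\log_\mu X_0]=0$.
By Lemma \ref{noise} and the independence of $(\Xi_k)$, condition \eqref{clt} holds in $\W_2$ with the positive definite operator
\[
\Sigma=a^2(9v+1)\,e\otimes e+\kappa^2\operatorname{Cov}(\Xi_0).
\]

For $x=\exp_\mu(te)$ with $\abs{t}<r$, the operator $\Hess_\mu d^2(\cdot,x)$ maps $e$ to $2e$.
Hence $He=2e+O(\kappa)$ and $w=e+O(\kappa)$, uniformly in $\omega$ and in the law of $\varepsilon$.
Given $\delta\in(0,1/2)$, we can therefore fix $\kappa$ so that all these chains satisfy
\begin{equation}\label{var}
\abs{w-e}\le\delta,\qquad1-\delta\le\frac{\sigma^2}{a^2(9v+1)}\le1+\delta.
\end{equation}

\emph{Step 2: finite dependence gives Wasserstein mixing.}
Suppose that $\varepsilon$ is finitely dependent with range $L$.
Define $X_n'$ like $X_n$, with the same auxiliary variables, but keep only the terms $j<n-L$ in $t_n$.
Then $X_n'$ is independent of $X_0$.
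The two values of $J_n$ and their probabilities are Lipschitz functions of $t_n$, so $E[d(X_n,X_n')\mid X_0]\le B5^{-n}$ for a constant $B$.
It follows that
\[
\W_1(\delta_x\mathcal K^n,\lambda)\le2B5^{-n}\qquad(n\ge1)
\]
for $\lambda$-almost every $x$.
This full-measure set contains an absorbing set of full measure.
Setting $\mathcal K(x,\cdot)=\lambda$ outside the latter makes the bound hold everywhere.
Thus the chain belongs to $\mathfrak M$ for every key.

\emph{Step 3: averaging over the key.}
Let $s\in(0,1)$, and define $s_0<s$ by $s_0/(1-s_0)=\frac12s/(1-s)$.
Then
\begin{equation}\label{weight}
p:=p(s_0)=\frac{c_1s/2}{c_1s/2+1-s},\qquad
\frac{c_1s}2\le p\le s,\qquad1-p\le\frac{2(1-s)}{c_1}.
\end{equation}
Fix any $\rho$ that occurs with weight $p$.
Take $\delta$ small and $\Gamma$ large, so that
\[
a^2(1+\delta)(9s_0\Gamma^2+10)<t^*:=9a^2(1-\delta)s\Gamma^2.
\]

Let the values of $\omega$ now be independent fair signs.
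For a deterministic sign sequence $x$, let $G_n(x)$ be the probability that $T_n>t^*$ when the encoding is applied to $x$.
The $n$ words $(b_{k,1},\dots,b_{k,n})$, $1\le k\le n$, are distinct except with probability at most $n^22^{-n}$.
Conditionally on any array $(b_{k,j})$ for which they are distinct, the products
\[
x_{k-j}\,\omega(b_{k,1},\dots,b_{k,j}),\qquad1\le k\le n,\quad j>n,
\]
are independent fair signs, independent of the digits with $j\le n$.
The digits with $j\le n$ involve only coordinates of $x$ in $(-n,n]$.
Let $g_n(x)$ be the value of $G_n$ after all other coordinates of $x$ are replaced by $1$.
We have shown that $\abs{g_n-G_n}\le n^22^{-n}$.

Suppose that $\varepsilon$ is finitely dependent with $v\le s_0\Gamma^2+1$.
By Step 2 and \eqref{var}, every key gives a chain in $\mathfrak M$ with $\sigma^2<t^*$.
Consistency and dominated convergence yield $E[g_n(\varepsilon)]\to0$.
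Lemma \ref{signs} therefore applies with $s_0$ in place of $s$.

Encode the sequence that it provides, using auxiliary variables independent of this sequence and of the events $\Omega_i$.
By part (c) and Fatou's lemma, there is a fixed key for which
\begin{equation}\label{fool}
P(T_{n_i}\le t^*\mid\Omega_i)\longrightarrow1
\end{equation}
along a subsequence.
The resulting chain lies in $\mathfrak E$, and \eqref{var} gives $s\sigma^2\ge t^*$.
This proves (i) for every $c\le c_1/2$.
It also shows that $\sigma^2$ becomes arbitrarily large with $\Gamma$.

\emph{Step 4: coverage.}
By \eqref{lin},
\[
\frac{\sqrt n(\psi(\mu_n)-\psi(\mu))}{3a\Gamma}
=\inpr{w}{e}\frac{S_n(\varepsilon)}{\Gamma\sqrt n}
+\frac1{3a\Gamma\sqrt n}\sum_{k=1}^n\inpr{w}{aJ_ke+\kappa\Xi_k}+o_P(1).
\]
Take $n=n_i$ and condition on $\Omega_i$.
The second term on the right has $L^2$ norm at most $1/\Gamma$, and $\int x^2d\rho\le1/p$.
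By Lemma \ref{signs}(b), the law of the sum of the first two terms is asymptotically within $3/\Gamma+\delta p^{-1/2}$ of $\rho$ in $\W_2$.

On the event in \eqref{fool}, the interval misses $\psi(\mu)$ whenever the left-hand side lies in the open set $\{\abs{x}>z\sqrt s\}$.
Hence, for any $\delta'>0$, taking $\delta$ sufficiently small and $\Gamma$ sufficiently large gives a chain with
\begin{equation}\label{cover}
\limsup_{n\to\infty}P(\psi(\mu)\notin I_n(z))\ge p\,\rho\{\abs{x}>z\sqrt s\}-\delta'.
\end{equation}

For (ii), take $s=c_1^2z^{-2}\log z$ and let $\rho$ be given by Theorem \ref{decomp}(ii).
Since $p\le s\le1/z$, we have $z\sqrt s\le c_1\sqrt{\log(1/p)}$.
With $\delta'=p/4$, the right-hand side of \eqref{cover} is at least $p/2\ge c_1s/4$.
Thus (i) and (ii) hold with $c=c_1^3/4$.

For (iii), put $\beta=ze^{-z^2/2}/\sqrt{2\pi}$, and choose $s_1\in(0,1)$ so small that
\[
(2/c_1)\,P(\sqrt{s_1}\abs{Z}>z/2)\le\beta/2.
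\]
For $s$ close to one, \eqref{weight} gives $1-p\le p(s_1)$, so $N(0,s_1)$ occurs with weight $1-p$.
Its complementary law $\rho$ occurs with weight $p$.
As $s\to1$,
\begin{align*}
p\,\rho\{\abs{x}>z\sqrt s\}
&=P(\abs{Z}>z\sqrt s)-(1-p)P(\sqrt{s_1}\abs{Z}>z\sqrt s)\\
&\ge P(\abs{Z}>z)+(1-s)(\beta/2+o(1)).
\end{align*}
Choosing $s$ close to one and then $\delta'$ small in \eqref{cover} proves (iii).
\end{proof}

\section{Matching Upper Bounds}

The central limit condition controls the law of one block sum at a time, but it says little about the joint law of different blocks.
We therefore use a non-negative statistic whose expectation depends only on single block sums and is asymptotically close to a multiple of $1/\sigma^2$.

Let $H_n=n^{-1}\sum_{k=1}^n\Hess_{\mu_n}d^2(\cdot,X_k)$, and put
\[
\widehat S_k=\sum_{j=1}^k\inpr{2H_n^{-1}\grad\psi(\mu_n)}{\log_{\mu_n}X_j},
\]
with all $\widehat S_k$ set to zero if any of these objects is undefined.
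For $\tau>0$ and $b=\sqrt n$, define
\begin{equation}\label{est}
\widehat\Psi_n=\frac1{2nb}\sum_{j,k=1}^ne^{-\abs{j-k}/b}\cos\left(\sqrt{\frac2{\tau b}}\,(\widehat S_k-\widehat S_j)\right),
\qquad
T_n=\tau\left(\frac1{\widehat\Psi_n}-1\right)_+.
\end{equation}
The matrix $(e^{-\abs{j-k}/b})$ is positive definite, so $\widehat\Psi_n>0$.

\begin{theorem}\label{upper}
The estimator \eqref{est} is consistent on $\mathfrak M$.
For every chain in $\mathfrak E$ with $\sigma^2>0$, every $s>0$ and every $z\ge2$, it satisfies
\begin{align*}
\limsup_{n\to\infty}P(T_n\le s\sigma^2)&\le s+\frac\tau{\sigma^2},\\
\limsup_{n\to\infty}P(\psi(\mu)\notin I_n(z))&\le\frac{1+4\log z}{z^2}+\frac\tau{\sigma^2}.
\end{align*}
\end{theorem}

\begin{proof}
Fix a chain in $\mathfrak E$.
Put $L_k=\sum_{j=1}^k\log_\mu X_j$ and $S_k=\inpr{w}{L_k}$.
Define $\Psi_n>0$ as in \eqref{est}, with $S$ in place of $\widehat S$.

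We first compare $\Psi_n$ and $\widehat\Psi_n$, working in a smooth orthonormal frame near $\mu$.
Smoothness of $d^2$ and the ergodic theorem give $H_n\to H$ in probability.
Also $\log_{\mu_n}x-\log_\mu x=O_P(n^{-1/2})$ uniformly in $x\in B_\mu(r)$.
Hence there are variables $R_n\to0$ in probability such that, for all $j,k\le n$,
\[
\frac{|(\widehat S_k-\widehat S_j)-(S_k-S_j)|}{\sqrt b}
\le R_n\left(\frac{\abs{L_k-L_j}}{\sqrt b}+\frac{\abs{k-j}}b\right).
\]
By stationarity, for $\delta>0$,
\[
E\left[|\widehat\Psi_n-\Psi_n|;R_n\le\delta\right]
\le\frac1b\sum_{h\ge1}e^{-h/b}E\left[\min\left\{2,\ \delta\sqrt{\frac2\tau}\left(\frac{\abs{L_h}}{\sqrt b}+\frac hb\right)\right\}\right].
\]
The variables $L_h/\sqrt h$ are tight, so the right-hand side tends to zero with $\delta$, uniformly in $n$.
Thus $\widehat\Psi_n-\Psi_n\to0$ in probability.

Next, write
\[
\Psi_n=\frac1{2b}+\frac1b\sum_{h=1}^{n-1}e^{-h/b}C_{n,h},\qquad
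C_{n,h}=\frac1n\sum_{k=1}^{n-h}\cos\left(\sqrt{\frac2{\tau b}}\,(S_{k+h}-S_k)\right).
\]
For $t>0$ and $h=\lceil tb\rceil$, condition \eqref{clt} gives $E[C_{n,h}]\to e^{-t\sigma^2/\tau}$.
By dominated convergence,
\[
E[\Psi_n]\longrightarrow\int_0^\infty e^{-t}e^{-t\sigma^2/\tau}dt=\frac\tau{\tau+\sigma^2}.
\]
The event $\{T_n\le s\sigma^2\}$ equals $\{\widehat\Psi_n\ge\tau/(\tau+s\sigma^2)\}$.
Markov's inequality for $\Psi_n$ therefore yields
\[
\limsup_{n\to\infty}P(T_n\le s\sigma^2)\le\frac{\tau+s\sigma^2}{\tau+\sigma^2}\le s+\frac\tau{\sigma^2}.
\]

If $\psi(\mu)\notin I_n(z)$ and $y>0$, then either $\sqrt n\abs{\psi(\mu_n)-\psi(\mu)}>y\sigma$ or $T_n\le y^2\sigma^2/z^2$.
Take $y^2=4\log z$ and use $P(\abs{Z}>y)\le e^{-y^2/2}$ to obtain the second bound.

Finally, suppose that the chain belongs to $\mathfrak M$.
The function $g=\inpr{w}{\log_\mu(\cdot)}$ is centred and Lipschitz on the ball, so $\norm{\mathcal K^kg}_{L^2(\lambda)}=O(\alpha(k))$.
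As observed by \citet{Jin}, this implies
\[
\sum_{n\ge1}n^{-3/2}\Big\lVert\sum_{k=0}^{n-1}\mathcal K^kg\Big\rVert_{L^2(\lambda)}<\infty.
\]
Under this condition, \citet{MW} proved that the L\'evy distance between the law of $S_h/\sqrt h$ given $X_0$ and its normal limit tends to zero in mean.
For $h=\lceil tb\rceil$, it follows that
\[
E\left[\cos\left(\sqrt{2/(\tau b)}\,S_h\right)\Bigm|X_0\right]\longrightarrow e^{-t\sigma^2/\tau}\quad\text{in }L^1.
\]
By the Markov property, summands of $C_{n,h}$ whose indices differ by at least $h$ have covariance $o(1)$, uniformly in the indices.
Thus $\operatorname{Var}(C_{n,h})\le2h/n+o(1)\to0$.
Dominated convergence gives $\Psi_n\to\tau/(\tau+\sigma^2)$ in $L^1$, and so $T_n\to\sigma^2$ in probability.
\end{proof}

\begin{corollary}
Fix $\sigma_0>0$.
Let the infima below range over estimators consistent on $\mathfrak M$, and the suprema over chains in $\mathfrak E$ with $\sigma\ge\sigma_0$.
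With the absolute constant $c$ of Theorem \ref{lower}, for all $0<s<1$ and $z\ge2$,
\begin{align*}
\frac{cs}{cs+1-s}&\le\inf\sup\limsup_{n\to\infty}P(T_n\le s\sigma^2)\le s,\\
c\,\frac{\log z}{z^2}&\le\inf\sup\limsup_{n\to\infty}P(\psi(\mu)\notin I_n(z))\le6\,\frac{\log z}{z^2}.
\end{align*}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{lower}.
For the upper bounds, let $\tau\to0$ in Theorem \ref{upper} and note that $1\le2\log z$.
\end{proof}

\section{Conclusions and further directions}

The two general central limit theorems of \citet{Abu} have the same conclusion but support different inference.
For chains in a small ball that satisfy the Wasserstein mixing condition with $\sigma>0$, the estimator \eqref{est} gives Wald intervals with their nominal asymptotic coverage.
Suppose that an estimator consistent under this condition must also give error probability at most $\alpha$ for all chains in $\mathfrak E$ with $\sigma\ge\sigma_0$.
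As $\alpha\to0$, a critical value of order $\sqrt{\alpha^{-1}\log(1/\alpha)}$ is then necessary and sufficient, compared with $\sqrt{2\log(1/\alpha)}$ when the variance is known.

Two questions remain open here.
We have not computed the constant $c$, so Theorem \ref{lower}(iii) does not quantify the loss of coverage at conventional levels.
The upper bound $s$ would be exact if $N(0,s)$ occurred with weight $s$ in Theorem \ref{decomp}, and we do not know whether it does.
Our lower bounds also concern Wald intervals only.
Self-normalised intervals have a scale that remains random in the limit even under mixing, and it would be interesting to know whether they must pay the same price.

\begin{thebibliography}{99}

\bibitem[Abuqrais(2026)]{Abu}
Abuqrais, M. (2026). Central limit theorems for sample Fr\'echet means of manifold-valued Markov chains. arXiv:2609.23258.

\bibitem[Afsari(2011)]{Afs}
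Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.}, 139:655--673.

\bibitem[Bhattacharya and Patrangenaru(2005)]{BP}
Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.}, 33:1225--1259.

\bibitem[Falconer(2003)]{Fal}
Falconer, K. J. (2003). The local structure of random processes. \emph{J. London Math. Soc.}, 67:657--672.

\bibitem[Hoeffding and Robbins(1948)]{HR}
Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. \emph{Duke Math. J.}, 15:773--780.

\bibitem[Jin(2026)]{Jin}
Jin, R. (2026). Central limit theorems for Markov chains from Wasserstein convergence rates. arXiv:2002.09427, revised version.

\bibitem[Kahane(1981)]{Kah}
Kahane, J.-P. (1981). H\'elices et quasi-h\'elices. In \emph{Mathematical Analysis and Applications, Part B}, pages 417--433. Academic Press.

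\bibitem[Maxwell and Woodroofe(2000)]{MW}
Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.}, 28:713--724.

\bibitem[M\"uller(2007)]{Mul}
M\"uller, U. K. (2007). A theory of robust long-run variance estimation. \emph{J. Econometrics}, 141:1331--1352.

\bibitem[Ornstein and Weiss(1990)]{OW}
Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. \emph{Ann. Probab.}, 18:905--930.

\bibitem[Politis and Romano(1994)]{PR}
Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.}, 22:2031--2050.

\bibitem[P\"otscher(2002)]{Pot}
P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica}, 70:1035--1065.

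\bibitem[Ryabko(2010)]{Rya}
Ryabko, D. (2010). Discrimination between B-processes is impossible. \emph{J. Theoret. Probab.}, 23:565--575.

\bibitem[Sagan(1994)]{Sag}
Sagan, H. (1994). \emph{Space-Filling Curves}. Springer.

\bibitem[Villani(2009)]{Vil}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Voln\'y(1999)]{Vol}
Voln\'y, D. (1999). Invariance principles and Gaussian approximation for strictly stationary processes. \emph{Trans. Amer. Math. Soc.}, 351:3351--3371.

\end{thebibliography}

\end{document}
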